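# Exact conditions on the weights for weak convergence of the Mann iteration with growing averages of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Countably many nonexpansive mappings $S_j$ with a common fixed point are often handled through the averages $L_n=k_n^{-1}\sum_{j\le n}l_jS_j$, where $k_n=l_1+\dots+l_n$ and the positive weights $l_j$ are summable. We determine exactly which weights make the Mann iteration with $L_n$ converge weakly to a common fixed point for every such family. The Hilbert space is infinite-dimensional, and the relaxation parameters are bounded away from $0$ and $1$. Non-summable weights work if and only if the masses $k_n^{-2}$, placed at the points $k_n$, have positive lower uniform density. For proximal mappings the same holds with the masses $k_n^{-1}$. For $l_j=j^{-p}$ the two conditions read $p\ge 2/3$ and $p\ge1/2$. In particular, iterating the arithmetic means of the first $n$ projections onto half-spaces through the origin can give a sequence with no weak limit. We also show that the inertial hybrid method of Zhang, Fang and Chen keeps its strong convergence when summability is weakened to $\sum k_n^{-2}=\infty$.

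**Keywords** Common fixed point problem · Mann iteration · Non-summable weights · Proximal mapping · Hybrid projection method

## 1 Introduction

The common fixed point problem asks for a point of
$$\Gamma:=\bigcap_{j=1}^\infty \mathrm{Fix}(S_j),\tag{1.1}$$
where the $S_j$ are self-mappings of a real Hilbert space $\mathbb H$. We always assume $\Gamma\ne\emptyset$.

A mapping $S$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$. It is *proximal* if $Sx=\arg\min_y\{f(y)+\frac12\|x-y\|^2\}$ for a proper lower semicontinuous convex function $f$. The projection $P_C$ onto a nonempty closed convex set $C$ is proximal.

Bruck [9] showed that $\Gamma$ is the fixed point set of any infinite convex combination of nonexpansive $S_j$ with positive coefficients. To avoid infinite sums, He and Guo [13] used the mappings
$$L_n=\sum_{j=1}^n\frac{l_j}{k_n}S_j,\qquad k_n=\sum_{j=1}^n l_j,\qquad l_j>0,\tag{1.2}$$
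with $\sum l_j<\infty$.

Zhang, Fang and Chen [19] built these mappings into an inertial subgradient extragradient method. Let $F$ be monotone and $L$-Lipschitz on $\mathbb H$, and let $VI(F,C)$ be the set of $x\in C$ with $\langle Fx,y-x\rangle\ge0$ for all $y\in C$. Let $S_j=T_jP_C$ with $T_j:C\to C$ nonexpansive. Started from $x_1=x_0$, their method is
$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\lambda Fw_n),\\
H_n=\{x:\langle w_n-\lambda Fw_n-y_n,x-y_n\rangle\le0\},\qquad z_n=P_{H_n}(w_n-\lambda Fy_n),\\
t_n=(1-\alpha_n)w_n+\alpha_n[\beta_nz_n+(1-\beta_n)L_nz_n],\\
A_n=\{x\in C:\langle x_n-x,x_0-x_n\rangle\ge0\},\qquad B_n=\{x\in C:\|t_n-x\|\le\|w_n-x\|\},\\
x_{n+1}=P_{A_n\cap B_n}x_0 .
\end{cases}\tag{1.3}$$
They proved strong convergence to a point of $VI(F,C)\cap\Gamma$, assuming that this set is nonempty and that $\sum l_j<\infty$. Take $F=0$, $C=\mathbb H$, $\theta_n=0$, and replace the last line by $x_{n+1}=t_n$. What remains is the Mann iteration
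$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nL_nx_n,\qquad n\ge1,\tag{1.4}$$
with $\gamma_n=\alpha_n(1-\beta_n)$.

The mappings (1.2) make sense for all positive weights, and summability excludes the most obvious choice, $l_j=1$. We ask which weights actually work.

The usual theory does not answer this. In [5, 10, 13, 19] the coefficient of each $S_j$ stays away from zero, whereas $l_j/k_n\to0$ when $\sum l_j=\infty$. General theorems such as that of [8] need weak cluster points of approximate fixed points of $L_n$ to lie in $\Gamma$. For non-summable weights this already fails when $S_j=I$ for $j\ge2$.

Vanishing coefficients have been studied for projections, under the condition that the coefficients of each set have infinite sum. For finitely many sets, this gives convergence in finite dimension [1], and one weak cluster point in the intersection in Hilbert space [6]. For infinitely many sets in finite dimension, Kong, Pajoohesh and Herman [16] gave convergence theorems and counterexamples. For (1.4) the condition reads $\sum 1/k_n=\infty$.

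This natural candidate is the wrong answer in infinite dimension. For $q\in\{1,2\}$ put
$$\mu_q(\sigma,\Delta):=\sum_{n:\ \sigma<k_n\le\sigma+\Delta}k_n^{-q},$$
and consider the condition

$(D_q)$ either $\sum l_j<\infty$, or $\liminf_{\sigma\to\infty}\mu_q(\sigma,\Delta)>0$ for some $\Delta>0$.

Let $\dim\mathbb H=\infty$, and let $\gamma_n$ be bounded away from $0$ and $1$. We prove that (1.4) converges weakly to a point of $\Gamma$, for all starting points and

- all proximal families, if and only if $(D_1)$ holds (Theorem 3.1);
- all nonexpansive families, if and only if $(D_2)$ holds (Theorem 3.2).

No monotonicity or regularity of the weights is assumed. As far as we know, neither criterion has appeared before.

Two shorter results put these in context. First, $\sum1/k_n=\infty$ is the exact condition in finite dimension, and also for projections onto subspaces (Theorem 3.3). The subspace case is a weighted relative of Paszkiewicz's conjecture [3], which was settled in [4]. Secondly, $\sum k_n^{-2}=\infty$ suffices for (1.3) (Theorem 3.4). Thus the hybrid step also enlarges the class of admissible weights.

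Our counterexamples borrow small rotations along quarter circles from Genel and Lindenstrauss [12] and Hundal [14], and the use of Kirszbraun's theorem from [12]. Those examples converge weakly but not strongly; ours have no weak limit. For Theorem 3.2 we also use a moving frame as in Kato [15] and an exponential weight as in Combes and Thomas [11].

Section 2 collects the tools, Section 3 contains the theorems, and Section 4 evaluates the conditions on examples.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and set $k_0=0$.

**Lemma 2.1** [7] *Let $S:\mathbb H\to\mathbb H$ be nonexpansive.*

(i) *$\mathrm{Fix}(S)$ is closed and convex, and $\|x-Sx\|^2\le2\langle x-Sx,x-p\rangle$ for $p\in\mathrm{Fix}(S)$.*

(ii) *If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

(iii) *If $\|x_n-p\|$ is nonincreasing for every $p\in\Gamma$ and all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

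**Lemma 2.2** [7, 17] *Finite convex combinations of proximal mappings are proximal. If $S$ is proximal and $Sp=p$, then $S$ and $I-S$ are nonexpansive, and $\|x-Sx\|^2\le\langle x-Sx,x-p\rangle$. Moreover, $I-S=\nabla h$ for a convex function $h\ge0$ with $h(p)=0$.*

**Lemma 2.3** (Kirszbraun–Valentine [18]) *A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

Fix a smooth $\psi\ge0$ of norm one in the real space $L^2(\mathbb R)$. Let it be supported in $[-1,0]$, symmetric about $-\frac12$, and nonincreasing on $[-\frac12,0]$. For $v>0$ put
$$\phi_{s,v}(\xi)=v^{1/2}\psi(v(\xi-s)).$$
This is a unit vector supported in $[s-1/v,s]$. Let $U^hf=f(\cdot-h)$. The symbol $\lesssim$ hides constants that depend only on $\psi$.

**Lemma 2.4** (i) *$\langle\phi_{s,v},\phi_{s',v}\rangle$ lies in $[0,1]$ and is nonincreasing in $|s-s'|$.*

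(ii) *For $f=\phi_{s,v}$ or $f=v\,\partial_v\phi_{s,v}$, and $h>0$,*
$$\|f\|\lesssim1,\qquad \|(U^{\pm h}-I)f\|\lesssim hv,\qquad\|(U^h+U^{-h}-2I)f\|\lesssim h^2v^2 .$$

(iii) *$\|(1-a)\phi_{s,v}+a\phi_{s+d,v}-\phi_{s+ad,v}\|\lesssim ad^2v^2$ for $a\in[0,1]$ and $d\ge0$.*

*Proof* The superlevel sets of $\psi$ are concentric intervals. The overlap of two such intervals does not increase as their centres separate, so integration over the levels gives (i). By scaling, both functions in (ii) satisfy $\|f^{(i)}\|\lesssim v^i$ for $i=0,1,2$. Taylor's formula gives (ii) and (iii). □

## 3 Main results

Put
$$\tau_n=\frac{\gamma_n}{k_n},\qquad G_n=\sum_{j=1}^nl_j(I-S_j),\qquad E_n(x)=\sum_{j=1}^nl_j\|x-S_jx\|^2,\qquad V_n=I-\tau_nG_n .$$
Then (1.4) reads $x_{n+1}=V_nx_n$, and $\|G_nx\|^2\le k_nE_n(x)$. We work under one of two assumptions, each of which makes $V_n$ nonexpansive:

$(A_1)$ every $S_j$ is proximal, and $0<\underline\gamma\le\gamma_n\le1$;

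$(A_2)$ every $S_j$ is nonexpansive, and $0<\underline\gamma\le\gamma_n\le\overline\gamma<1$.

*Remark 3.1* Summing over consecutive intervals of length $\Delta$ shows that
$$(D_2)\ \Rightarrow\ (D_1)\ \Rightarrow\ \textstyle\sum k_n^{-2}=\infty\ \Rightarrow\ \sum k_n^{-1}=\infty .$$

*Remark 3.2* The condition $\sum1/k_n=\infty$ is always necessary. Let $x_1=e$ be a unit vector. Let $S_2$ be the projection onto $e^\perp$ or onto $\{x:\langle x,e\rangle\le0\}$, and let $S_j=I$ for $j\ne2$. Then $x_{n+1}=(1-l_2\tau_n)x_n$ for $n\ge2$. If $\sum1/k_n<\infty$, the limit is a positive multiple of $e$, which is not in $\Gamma$.

**Proposition 3.1** *Assume $(A_1)$ or $(A_2)$, and let $p\in\Gamma$. Then $\|x_n-p\|$ is nonincreasing, and*
$$\sum_n\tau_n\langle G_nx_n,x_n-p\rangle<\infty,\qquad\sum_n\tau_nE_n(x_n)<\infty.\tag{3.1}$$

*Proof* For every $x$,
$$\|V_nx-p\|^2\le\|x-p\|^2-\tau_n\big(2\langle G_nx,x-p\rangle-\gamma_nE_n(x)\big).\tag{3.2}$$
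Under $(A_1)$ we have $E_n(x)\le\langle G_nx,x-p\rangle$. Under $(A_2)$ we have $E_n(x)\le2\langle G_nx,x-p\rangle$. In both cases the bracket dominates a fixed positive multiple of $\langle G_nx,x-p\rangle$. Now sum (3.2) at $x=x_n$. □

The next argument is a variant of one in [2].

**Proposition 3.2** *Assume $(A_1)$ or $(A_2)$, and $\sum\tau_n=\infty$. Suppose that $\|x_n-x_m\|\to0$ along every sequence of pairs $m<n$ with $m\to\infty$ and $\sum_{i=m}^{n-1}\tau_i\to0$. Then $\{x_n\}$ converges weakly to a point of $\Gamma$. In particular, this holds if $\sum l_j<\infty$.*

*Proof* Fix $j$ and put $b_n=\|x_n-S_jx_n\|$. By (3.1), $\sum\tau_nb_n^2<\infty$, so $\liminf b_n=0$. Suppose that $b_m\ge2\varepsilon>0$ for infinitely many $m$. For each such $m$, let $n>m$ be the first index with $b_n<\varepsilon$. Then
$$\varepsilon^2\sum_{i=m}^{n-1}\tau_i\le\sum_{i\ge m}\tau_ib_i^2\to0,\qquad\text{but}\qquad 2\|x_n-x_m\|\ge b_m-b_n\ge\varepsilon .$$
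This contradicts the hypothesis. Hence $b_n\to0$, and Lemma 2.1(ii), (iii) give the conclusion. For summable weights $\inf\tau_n>0$, so the hypothesis is vacuous. □

**Proposition 3.3** *Suppose that $\sum l_j=\infty$ and that $(D_q)$ holds. If $a_n\ge0$, $a_{n+1}\le a_n+Ml_{n+1}$ for a constant $M\ge0$, and $\sum(a_n/k_n)^q<\infty$, then $\{a_n\}$ is bounded.*

*Proof* For large $n$, the sum of $k_m^{-q}$ over $k_n-\Delta<k_m\le k_n$ is bounded away from zero. The sum of $(a_m/k_m)^q$ over the same indices tends to zero. So one of these indices has $a_m\le1$, and then $a_n\le1+M\Delta$. □

Both counterexamples are built as follows. Let $e_0,e_1,\dots$ be orthonormal. For any sequence $\{u_n\}$, call $\|u_{n+1}-V_nu_n\|$ the *defect* of step $n$.

We construct mappings $S_j$ fixing $0$, together with a sequence $\{u_n\}$, in stages $m=1,2,\dots$. Stage $m$ starts with $S_1,\dots,S_N$ and $u_1,\dots,u_{N+1}$ given and $u_{N+1}=e_m$. It ends at some $N'>N$ with $u_{N'+1}=e_{m+1}$. Initially $N=0$ and $G_0=0$.

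**Proposition 3.4** *Suppose that in each stage $m$ the defects add up to at most $2^{-m-2}$, and some $u_n$ is within $1/4$ of $e_0$. Then the sequence (1.4) with $x_1=e_1$ has no weak limit.*

*Proof* Since each $V_n$ is nonexpansive, $\|x_n-u_n\|\le1/4$ for all $n$. Hence $\langle x_n,e_0\rangle\le1/4$ infinitely often, and $\langle x_n,e_0\rangle\ge1/2$ infinitely often. □

It is convenient to index the mappings by accumulated weight. We specify a piecewise continuous family of nonexpansive mappings $S^\kappa$, $\kappa>0$, and set
$$S_j=\frac1{l_j}\int_{k_{j-1}}^{k_j}S^\kappa\,d\kappa,\qquad\text{so that}\qquad G_n=\int_0^{k_n}(I-S^\kappa)\,d\kappa.\tag{3.3}$$
Where nothing else is specified, $S^\kappa=I$.

**Theorem 3.1** *Let $\dim\mathbb H=\infty$ and $0<\underline\gamma\le\gamma_n\le1$. The sequence (1.4) converges weakly to a point of $\Gamma$, for every $x_1$ and every proximal family with $\Gamma\ne\emptyset$, if and only if $(D_1)$ holds.*

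*If $(D_1)$ fails and $\sum1/k_n=\infty$, there is an example with no weak limit. If $\sup l_j<\infty$, the counterexamples can be chosen to consist of projections onto half-spaces through the origin.*

*Proof* By Proposition 3.2 we may assume $\sum l_j=\infty$.

**Step 1: sufficiency.** Fix $p\in\Gamma$ and write $I-S_j=\nabla h_j$ as in Lemma 2.2. Put $\Phi_n=\sum_{j\le n}l_jh_j$ and $a_n=\Phi_n(x_n)$. By convexity, $a_n\le\langle G_nx_n,x_n-p\rangle$. Hence $\sum a_n/k_n<\infty$ by (3.1).

The gradient $G_n$ of $\Phi_n$ is $k_n$-Lipschitz, and $\tau_n\le1/k_n$. Also $h_j(x_n)\le M:=\frac12\|x_1-p\|^2$. The descent lemma therefore gives
$$a_{n+1}\le a_n-\tfrac12\tau_n\|G_nx_n\|^2+Ml_{n+1}.$$
By Proposition 3.3, $\{a_n\}$ is bounded. For $m<n$, the Cauchy–Schwarz inequality gives
$$\|x_n-x_m\|^2\le\Big(\sum_{i=m}^{n-1}\tau_i\Big)\sum_{i=m}^{n-1}\tau_i\|G_ix_i\|^2\le2\Big(\sum_{i=m}^{n-1}\tau_i\Big)\big(a_m+M(k_n-k_m)\big).$$
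If $k_n-k_m>\Delta$, then $\sum_{i=m}^{n-1}\tau_i\ge\underline\gamma\,\mu_1(k_m,\Delta)$, which stays away from zero. So the pairs in Proposition 3.2 eventually satisfy $k_n-k_m\le\Delta$, and that proposition applies.

**Step 2: the mappings of a stage.** Let $(D_1)$ fail. By Remark 3.2 we may assume $\sum\tau_n=\infty$. Inductively, $S_1,\dots,S_N$ are proximal and fix $0,e_m,e_{m+1},\dots$.

Let $J\ge2$ and $\delta=\pi/(2J)$. For $0\le i\le J$ put
$$p_i=\cos(i\delta)e_m+\sin(i\delta)e_0,\qquad p_{J+i}=\cos(i\delta)e_0+\sin(i\delta)e_{m+1}.$$
For $1\le i\le J$ put
$$\nu_i=\sin(i\delta)e_m-\cos(i\delta)e_0,\qquad \nu_{J+i}=\sin(i\delta)e_0-\cos(i\delta)e_{m+1}.$$
For $1\le i\le2J$ we have $\nu_i\perp p_i$ and $p_{i-1}=\cos\delta\,p_i+\sin\delta\,\nu_i$. The half-space $Q_i=\{x:\langle x,\nu_i\rangle\le0\}$ contains $p_i,\dots,p_{2J}$ and $e_{m+1},e_{m+2},\dots$.

Given $\varepsilon>0$, choose positive numbers $\bar W_{2J},\dots,\bar W_1$, in this order, with
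$$k_N+2\sum_{i'>i}\bar W_{i'}\le\varepsilon\bar W_i .$$
If the weights are bounded, also require $\bar W_i\ge\sup l_j$. Put $\Delta=3\sum\bar W_i$. Since $(D_1)$ fails, there is $\sigma\ge\max\{k_{N+1},\Delta\}$ with $\Delta\,\mu_1(\sigma,\Delta)\le\varepsilon$.

Place in $(\sigma,\sigma+\Delta]$ disjoint intervals of lengths $W_i\in[\bar W_i,2\bar W_i]$, and let $S^\kappa=P_{Q_i}$ on the $i$-th interval. The resulting $S_j$ are proximal by Lemma 2.2, and they fix $0,e_{m+1},e_{m+2},\dots$. If the weights are bounded, we take the endpoints among the $k_n$. Then each $S_j$ is $I$ or some $P_{Q_i}$.

**Step 3: the defects.** Let $n_1$ be the first index with $k_{n_1}>\sigma+\Delta$, and put $u_n=e_m$ for $N<n\le n_1$. The defects of the steps $N<n<n_1$ add up to at most $\Delta\mu_1(\sigma,\Delta)\le\varepsilon$. From $n_1$ on,
$$G_n=G_N+\sum_iW_i(I-P_{Q_i}),\qquad W_i\tau_n\le1 .$$

Suppose that $u_{n_i}=p_{i-1}$. Let $n_{i+1}$ be the first index with $W_i\sum_{n_i\le n<n_{i+1}}\tau_n\ge\log J$. This quantity is then at most $1+\log J$. For $n_i\le n<n_{i+1}$ put
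$$u_n=\cos\delta\,p_i+b_n\nu_i,\qquad b_{n_i}=\sin\delta,\qquad b_{n+1}=(1-W_i\tau_n)b_n,$$
and put $u_{n_{i+1}}=p_i$. Since $b_{n_{i+1}}\le\delta/J$, this last choice adds at most $\delta^2/2+\delta/J\le3/J^2$ to the defects.

These $u_n$ lie on the segment from $p_{i-1}$ to $\cos\delta\,p_i$. So they lie in the unit ball and in every $Q_{i'}$ with $i'<i$. Also $(I-P_{Q_i})u_n=b_n\nu_i$. The remaining terms of $G_nu_n$ have total norm at most $k_N+\sum_{i'>i}W_{i'}\le\varepsilon W_i$.

After $i=2J$ the sequence has passed through $p_J=e_0$ and reached $e_{m+1}$. The defects of the stage add up to at most
$$\varepsilon+2J\varepsilon(1+\log J)+6/J .$$
Take $J$ large and then $\varepsilon$ small, and apply Proposition 3.4.

Finally, we may assume that some unit vector $e'$ is orthogonal to all the vectors used. Replacing every $S_j=I$ by the projection onto $\{x:\langle x,e'\rangle\le0\}$ does not change the iterates, here or in Remark 3.2. □

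**Theorem 3.2** *Let $\dim\mathbb H=\infty$ and $0<\underline\gamma\le\gamma_n\le\overline\gamma<1$. The sequence (1.4) converges weakly to a point of $\Gamma$, for every $x_1$ and every nonexpansive family with $\Gamma\ne\emptyset$, if and only if $(D_2)$ holds.*

*If $(D_2)$ fails and $\sum1/k_n=\infty$, there is an example with no weak limit.*

*Proof* Again we may assume $\sum l_j=\infty$.

**Step 1: sufficiency.** Put $a_n=\|G_nx_n\|$. Since $V_n$ is nonexpansive,
$$\tau_n\|G_nx_{n+1}\|=\|V_nx_n-V_nx_{n+1}\|\le\|x_n-x_{n+1}\|=\tau_na_n .$$
Hence $a_{n+1}\le a_n+2\|x_1-p\|\,l_{n+1}$ for $p\in\Gamma$. Moreover $a_n^2\le k_nE_n(x_n)$, so $\sum a_n^2/k_n^2<\infty$ by (3.1). By Proposition 3.3, $\{a_n\}$ is bounded. Since $\|x_n-x_m\|\le\sum_{i=m}^{n-1}\tau_ia_i$, Proposition 3.2 applies.

For necessity, Theorem 3.1 allows us to assume that $(D_1)$ holds and $(D_2)$ fails. In particular $\sum\tau_n=\infty$.

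The plan of a stage is this. A mapping of large weight translates a wide bump in $L^2(\mathbb R)$. Mappings of total weight $\Delta$ then narrow the bump, so that it moves much faster in norm. It passes through $e_0$ too quickly for the earlier mappings to react, and it stops at $e_{m+1}$.

**Step 2: the space and the parameters.** Choose separable infinite-dimensional closed subspaces $Y_1,Y_2,\dots$, orthogonal to each other and to $e_0,e_1,\dots$. Stage $m$ takes place in
$$X_m=\mathrm{span}\{e_0,e_m,e_{m+1}\}\oplus Y_m .$$
Its mappings $S$ are defined on $X_m$ and fix $0$ and $e_{m+1}$. Hence they fix the segment $[0,e_{m+1}]$. We extend them to $\mathbb H$ as $SP_{X_m}+I-P_{X_m}$, which is nonexpansive.

If $x\in X_m$ and $0\le\langle x,e_m\rangle\le1$, then all mappings of earlier stages fix $x-\langle x,e_0\rangle e_0$. Thus
$$\|G_Nx\|\le2k_N|\langle x,e_0\rangle|\quad\text{for such }x.\tag{3.4}$$

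Let $\varepsilon\in(0,1)$ be small. Put $r=\max\{1,k_N/\varepsilon\}$ and $\Delta=r/\varepsilon$. For $\sigma\ge\max\{4k_{N+1},\Delta\}$ put
$$K=\sigma-k_N,\qquad h=1/K,\qquad K_n=\min\{k_n-k_N,K\}.$$
Let $n_1$ be the first index with $k_{n_1}>\sigma$, and let $n_2$ be the first with $k_{n_2}\ge\sigma+\Delta$. Define positions by
$$s_{N+1}=0,\qquad s_{n+1}=s_n+\tau_nK_nd_n,\tag{3.5}$$
where $d_n=h$ for $n<n_2$. Put
$$\underline s=s_{n_1},\qquad\bar s=s_{n_2},\qquad s^*=\bar s+6/r,$$
and let $d_n=\min\{h,s^*-s_n\}$ for $n\ge n_2$. Since $\tau_nK_n\le1$ and $\sum\tau_n=\infty$, the $s_n$ increase to $s^*$ in steps of size at most $h$. If $n\ge n_1$ and $d_n=h$, then $s_{n+1}-s_n=\tau_n$.

For $\sigma/2<k_n\le\sigma$ we have $K_nh\ge1/4$. Hence $\underline s\ge\frac14\underline\gamma\,\mu_1(\sigma/2,\sigma/2)$, which tends to infinity with $\sigma$ by $(D_1)$. Also
$$h(\bar s-\underline s)\le h(\sigma+\Delta)\mu_2(\sigma,\Delta)\le4\mu_2(\sigma,\Delta).$$
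Since $(D_2)$ fails, we can fix $\sigma$ so that
$$\underline s\ge1,\qquad hr\le\varepsilon,\qquad hr^2(\bar s-\underline s)\le\varepsilon.\tag{3.6}$$

Define $v(\kappa)=1/\underline s$ for $\kappa\le\sigma$ and $v(\kappa)=r$ for $\kappa\ge\sigma+\Delta$, with $\sqrt v$ affine in between. On $(\sigma,\sigma+\Delta)$,
$$0\le v'\le2\varepsilon,\qquad v'^2/v\le4r/\Delta^2.\tag{3.7}$$
Write $v_n=v(k_n)$, and put $s(\kappa)=s_n$ for $k_{n-1}<\kappa\le k_n$. Identify $X_m$ isometrically with $L^2(\mathbb R)$ in such a way that
$$e_m=\phi_{0,1/\underline s},\qquad e_0=\phi_{\bar s+4/r,\,r},\qquad e_{m+1}=\phi_{s^*,r}.$$
This is possible because these three unit vectors have disjoint supports.

**Step 3: the translating mapping.** Let $Z$ be the subspace of functions supported in $(-\infty,\bar s+2/r]$. Define
$$Tx=U^hx\quad(x\in Z),\qquad T\phi_{s,r}=\phi_{\min\{s+h,\,s^*\},\,r}\quad(\bar s\le s\le s^*).$$
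This mapping is well defined and nonexpansive, for the following reasons.

- On $Z\cup\{\phi_{s,r}:\bar s\le s\le s^*-h\}$ it equals the isometry $U^h$.
- On the curve $\{\phi_{s,r}:\bar s\le s\le s^*\}$ it is nonexpansive by Lemma 2.4(i).
- For $s>s^*-h$, the unit vectors $\phi_{s,r}$ and $T\phi_{s,r}$ are orthogonal to both $Z$ and $U^hZ$. So distances to points of $Z$ are preserved.

Extend $T$ to $L^2(\mathbb R)$ by Lemma 2.3. It fixes $0$ and $e_{m+1}$. Set $S^\kappa=T$ for $k_N<\kappa\le\sigma$.

**Step 4: the narrowing mappings.** For $\sigma<\kappa\le\sigma+\Delta$ put
$$f=\phi_{s(\kappa),v(\kappa)},\qquad \dot f=v'(\kappa)\,(\partial_v\phi)_{s(\kappa),v(\kappa)},\qquad \Omega_\kappa x=\langle x,\dot f\rangle f-\langle x,f\rangle\dot f .$$
For other $\kappa$ put $\Omega_\kappa=0$. The operator $\Omega_\kappa$ is skew-adjoint, and $\|\Omega_\kappa\|\lesssim v'/v$. Since $\langle f,\dot f\rangle=0$, we have $\Omega_\kappa f=-\dot f$. The functions $f$ and $\dot f$ are supported in
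$$I_\kappa=[s(\kappa)-1/v(\kappa),\,s(\kappa)]\subset[0,\bar s].$$

Define $R_\kappa$ by $R_\sigma=I$ and $\frac{d}{d\kappa}R_\kappa=R_\kappa\Omega_\kappa$. Each $R_\kappa$ is orthogonal, preserves $L^2[0,\bar s]$, and is the identity on its orthogonal complement. On $(k_n,k_{n+1})$, the derivative of $R_\kappa\phi_{s_{n+1},v(\kappa)}$ in $\kappa$ is zero. Therefore
$$R_{k_{n+1}}\phi_{s_{n+1},v_{n+1}}=R_{k_n}\phi_{s_{n+1},v_n}.\tag{3.8}$$

Put $D_\kappa=K(\Omega_\kappa U^h-U^h\Omega_\kappa)$. Then
$$\frac d{d\kappa}\,KR_\kappa U^hR_\kappa^{-1}=R_\kappa D_\kappa R_\kappa^{-1}.\tag{3.9}$$
The operator $D_\kappa/K$ is the commutator of $\Omega_\kappa$ with $U^h-I$. The operator $(D_\kappa+D_\kappa^*)/K$ is its commutator with $U^h+U^{-h}-2I$. By Lemma 2.4(ii) and $Kh=1$,
$$\eta_\kappa:=\|D_\kappa\|^2+\|D_\kappa+D_\kappa^*\|\lesssim v'^2+hvv' .$$
By (3.6) and (3.7), $\eta_\kappa\le1$ if $\varepsilon$ is small enough, and
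$$\int_\sigma^{\sigma+\Delta}\frac{\eta_\kappa}{v(\kappa)}\,d\kappa\lesssim\frac r\Delta+hr\le2\varepsilon.\tag{3.10}$$

Let $\Pi_\kappa$ be multiplication by the indicator of $(-\infty,s(\kappa)+h]$. Then $D_\kappa=\Pi_\kappa D_\kappa\Pi_\kappa$. For $\sigma<\kappa\le\sigma+\Delta$ set
$$S^\kappa=R_\kappa(I+D_\kappa-\eta_\kappa\Pi_\kappa)R_\kappa^{-1}.$$
The middle factor is the identity on $\ker\Pi_\kappa$. It maps the range of $\Pi_\kappa$ into itself, with squared norm at most $(1-\eta_\kappa)^2+\eta_\kappa\le1$. So $S^\kappa$ is linear and nonexpansive. It fixes every function supported in $[\bar s+h,\infty)$, and in particular $e_{m+1}$.

**Step 5: the sequence $u_n$.** Put $u_n=R_{k_n}\phi_{s_n,v_n}$ for $n>N$. Note that $u_{N+1}=e_m$. We claim that
$$-(G_n-G_N)u_n=K_nR_{k_n}(\phi_{s_n+d_n,v_n}-\phi_{s_n,v_n})-\zeta_n,\tag{3.11}$$
with $\zeta_n$ given in the two cases below.

Suppose first that $s_n\le\bar s+2/r$. Then $u_n\in Z$ and $d_n=h$. Let $\mathcal J_n=(\sigma,\min\{k_n,\sigma+\Delta\}]$. By (3.3) and (3.9),
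$$-(G_n-G_N)u_n=K_n(U^h-I)u_n+K(R_{k_n}U^hR_{k_n}^{-1}-U^h)u_n-\zeta_n,$$
where
$$\zeta_n=\int_{\mathcal J_n}\eta_\kappa R_\kappa\Pi_\kappa R_\kappa^{-1}u_n\,d\kappa .$$
Either $K_n=K$ or $R_{k_n}=I$, so (3.11) follows.

Suppose now that $s_n>\bar s+2/r$. Then $u_n=\phi_{s_n,r}$ is fixed by the narrowing mappings, and $Tu_n=\phi_{s_n+d_n,r}$. The operator $R_{k_n}$ fixes both of these vectors. So (3.11) holds with $\zeta_n=0$.

Combine (3.11) with (3.5), (3.8) and Lemma 2.4(iii), taking $a=\tau_nK_n$. This gives
$$\|u_{n+1}-V_nu_n\|\lesssim hv_n^2(s_{n+1}-s_n)+\tau_n\|G_Nu_n\|+\tau_n\|\zeta_n\|.\tag{3.12}$$

**Step 6: the first two terms of (3.12).** We have $v_n=1/\underline s$ for $n<n_1$, and $v_n\le r$ always. By (3.6), the first terms add up to at most
$$h/\underline s+hr^2(s^*-\underline s)\le8\varepsilon .$$

For $n<n_1$, Lemma 2.4(i) gives $\langle u_n,e_m\rangle\in[0,1]$. For $n\ge n_1$, the function $u_n$ is supported in $[0,\infty)$, so $\langle u_n,e_m\rangle=0$. Thus (3.4) applies to every $u_n$.

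Moreover, $\langle u_n,e_0\rangle=0$ unless $\bar s+3/r<s_n<\bar s+5/r$. For these $n$ we have $\tau_n=s_{n+1}-s_n$, so these $\tau_n$ add up to at most $3/r$. Hence the second terms add up to at most $6k_N/r\le6\varepsilon$.

**Step 7: the third term of (3.12).** We show that, for $\kappa\in\mathcal J_n$,
$$\|\Pi_\kappa R_\kappa^{-1}u_n\|\lesssim \exp\big(-v(\kappa)(s_n-s(\kappa))\big).\tag{3.13}$$
For $\kappa\le\rho\le k_n$ put $y(\rho)=R_\rho^{-1}u_n$. These functions are supported in a fixed compact interval. They satisfy $y'=-\Omega_\rho y$ and $y(k_n)=\phi_{s_n,v_n}$. Let
$$\omega(\xi)=\exp\big(v(\kappa)(s_n-\xi)\big).$$
Since $v(\kappa)\le v_n$, we have $\|\omega y(k_n)\|\le \exp(1)$.

Let $\omega_0$ be the minimum of $\omega$ on $I_\rho$. This interval has length $1/v(\rho)\le1/v(\kappa)$. So on it,
$$0\le\omega^2-\omega_0^2\lesssim\omega_0^2\,v(\kappa)/v(\rho).$$
Now $\langle\Omega_\rho y,y\rangle=0$. Also $\Omega_\rho y$ is supported in $I_\rho$ and depends only on the restriction of $y$ to $I_\rho$. Therefore
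$$\Big|\frac d{d\rho}\|\omega y\|^2\Big|=2\big|\langle\Omega_\rho y,(\omega^2-\omega_0^2)y\rangle\big|\lesssim\frac{v(\kappa)v'(\rho)}{v(\rho)^2}\,\|\omega y\|^2 .$$
The integral of $v(\kappa)v'(\rho)/v(\rho)^2$ over $\rho\ge\kappa$ is at most $1$. Gronwall's inequality gives $\|\omega y(\kappa)\|\lesssim1$. On $(-\infty,s(\kappa)+h]$ we have $\omega\ge\exp\big(v(\kappa)(s_n-s(\kappa))-1\big)$, because $hv(\kappa)\le1$. This proves (3.13).

Fix $\kappa$, and consider the $n$ with $\kappa\in\mathcal J_n$ and $s_n\le\bar s+2/r$. They satisfy $s_n\ge s(\kappa)$ and $\tau_n=s_{n+1}-s_n\le1/v(\kappa)$. Comparison with an integral shows that, over these $n$,
$$\sum\tau_n\exp\big(-v(\kappa)(s_n-s(\kappa))\big)\lesssim1/v(\kappa).$$
With (3.13) and (3.10), this yields $\sum_n\tau_n\|\zeta_n\|\lesssim\varepsilon$.

**Step 8: conclusion.** Some $s_n$ is within $h$ of $\bar s+4/r$. For this $n$, $\|u_n-e_0\|\lesssim hr\le\varepsilon$. Since $s_n\to s^*$, there is a later index $N'$ with $\|u_{N'+1}-e_{m+1}\|\le\varepsilon$. Redefine $u_{N'+1}=e_{m+1}$ and end the stage there.

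The defects of the stage add up to $\lesssim\varepsilon$, with a constant independent of the stage. Take $\varepsilon$ small enough in each stage and apply Proposition 3.4. □

Both obstructions disappear in finite dimension and for subspaces.

**Theorem 3.3** *Suppose that $\sum1/k_n=\infty$. Then (1.4) converges strongly to a point of $\Gamma$ in each of the following cases:*

(a) *$\dim\mathbb H<\infty$, and $(A_1)$ or $(A_2)$ holds;*

(b) *$(A_1)$ holds, and each $S_j$ is the projection onto a closed subspace.*

*If $\mathbb H\neq\{0\}$, the condition $\sum1/k_n=\infty$ is also necessary in both cases.*

*Proof* Necessity is Remark 3.2.

(a) By (3.1), $E_n(x_n)\to0$ along a subsequence, which we may take to be convergent. Its limit $p$ lies in $\Gamma$. Since $\|x_n-p\|$ is nonincreasing, $x_n\to p$.

(b) The $G_n$ are self-adjoint, with $0\le G_n\le G_{n+1}$ and $0\le V_n\le I$. Fix $m\le n$ and $y_{n+1}\in\mathbb H$, and put $y_i=V_iy_{i+1}$ for $i=n,\dots,m$. Then
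$$\langle G_iy_{i+1},y_{i+1}\rangle\ge\langle G_iy_i,y_i\rangle\ge\langle G_{i-1}y_i,y_i\rangle .$$
Consequently
$$\|y_{i+1}\|^2-\|y_i\|^2\ge\tau_i\langle G_iy_{i+1},y_{i+1}\rangle\ge\tau_i\langle G_my_m,y_m\rangle .$$
Summing and taking adjoints gives $\|V_n\cdots V_mG_m^{1/2}\|^2\le1/\sum_{i=m}^n\tau_i$. So $V_n\cdots V_m\to0$ strongly on $\Gamma_m^\perp$, where $\Gamma_m=\ker G_m=\bigcap_{j\le m}\mathrm{Fix}(S_j)$.

The self-adjoint operators $V_i$ with $i<m$ fix $\Gamma_m$ pointwise. Hence $x_m-P_{\Gamma_m}x_1\in\Gamma_m^\perp$, and
$$\limsup_n\|x_n-P_\Gamma x_1\|\le\|P_{\Gamma_m}x_1-P_\Gamma x_1\| .$$
The right side tends to zero as $m\to\infty$. □

We now return to the hybrid method.

**Theorem 3.4** *Let $F$, $C$ and $T_j$ be as in Section 1, with $\Psi:=VI(F,C)\cap\Gamma\neq\emptyset$. Let $\lambda\in(0,1/L)$, $\theta_n\in[0,1]$, $\alpha_n\in[a,1]$ and $\beta_n\in[b,c]$, where $a,b,c\in(0,1)$. If $\sum k_n^{-2}=\infty$, then the sequence (1.3) converges strongly to $p^*=P_\Psi x_0$.*

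*Proof* For $p\in\Psi$ we use the subgradient extragradient inequality [19, (3.18)], which does not involve the weights:
$$\|z_n-p\|^2\le\|w_n-p\|^2-(1-\lambda L)\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2\big).$$
Apply (3.2) at $x=z_n$ with $\gamma_n=1-\beta_n$, and then use the convexity of $\|\cdot\|^2$. This gives a constant $\delta>0$ with
$$\delta\Big(\|w_n-y_n\|^2+\|y_n-z_n\|^2+\frac{E_n(z_n)}{k_n}\Big)\le\|w_n-p\|^2-\|t_n-p\|^2.\tag{3.14}$$
So $\Psi\subset B_n$. We have $A_1=C$, and $\Psi\subset A_n\cap B_n$ implies $\Psi\subset A_{n+1}$. Hence $\Psi\subset A_n\cap B_n$ for all $n$.

Every $x\in A_n$ satisfies
$$\|x-x_n\|^2\le\|x-x_0\|^2-\|x_n-x_0\|^2.\tag{3.15}$$
Taking $x=p^*$ and $x=x_{n+1}$ shows that $\|x_n-x_0\|$ is bounded and nondecreasing, and that $\sum\|x_{n+1}-x_n\|^2<\infty$. Since $x_{n+1}\in B_n$,
$$\|t_n-w_n\|\le2\|x_{n+1}-w_n\|\le2\|x_{n+1}-x_n\|+2\|x_n-x_{n-1}\| .$$
So the right side of (3.14) is square summable. Hence $w_n-x_n$, $w_n-y_n$ and $y_n-z_n$ tend to zero, and $\sum E_n(z_n)^2/k_n^2<\infty$.

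As $\sum k_n^{-2}=\infty$, there is a subsequence along which $E_n(z_n)\to0$ and $x_n\rightharpoonup\hat x$. By Lemma 2.1(ii), $\hat x\in\Gamma\subset C$. For $x\in C$, monotonicity and the definition of $y_n$ give
$$\lambda\langle Fx,y_n-x\rangle\le\lambda\langle Fy_n-Fw_n,y_n-x\rangle+\langle w_n-y_n,y_n-x\rangle\to0 .$$
Thus $\langle Fx,x-\hat x\rangle\ge0$ for all $x\in C$, and $\hat x\in VI(F,C)$ by Minty's lemma. Therefore
$$\|p^*-x_0\|\le\|\hat x-x_0\|\le\lim\|x_n-x_0\| .$$
Now (3.15) with $x=p^*$ gives $x_n\to p^*$. □

We do not claim that the condition in Theorem 3.4 is necessary.

## 4 Examples

*Example 4.1* Let $\sum l_j=\infty$. If $l_nk_n^q\le M$ for all $n$, then $l_n\to0$ and $\liminf_\sigma\mu_q(\sigma,1)\ge1/M$. So $(D_q)$ holds. If $l_nk_n^q\to\infty$, then
$$\mu_q(k_m,\Delta)\le\Delta\sup_{n>m}(l_nk_n^q)^{-1}\to0$$
for every $\Delta$. So $(D_q)$ fails.

For $l_j=j^{-p}$ with $p<1$, the product $l_nk_n^q$ has order $n^{q-(q+1)p}$. For $p\ge1$ it is bounded. This gives Table 1, under the parameter assumptions of the corresponding theorems.

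**Table 1** Admissible weights

| Method and setting | Convergence | Condition | $l_j=j^{-p}$ |
|---|---|---|---|
| (1.4), finite dimension or subspaces | strong | $\sum k_n^{-1}=\infty$ (exact) | $p\ge0$ |
| (1.4), proximal, $\dim\mathbb H=\infty$ | weak | $(D_1)$ (exact) | $p\ge1/2$ |
| (1.4), nonexpansive, $\dim\mathbb H=\infty$ | weak | $(D_2)$ (exact) | $p\ge2/3$ |
| (1.3) | strong | $\sum k_n^{-2}=\infty$ (sufficient) | $p\ge1/2$ |

For $1/2\le p<2/3$, the method (1.3) converges strongly. Deleting its hybrid step can leave a sequence with no weak limit, even when $F=0$ and $\theta_n=0$.

*Example 4.2* Take $l_j=1$ and $\gamma_n=1$, and consider
$$x_{n+1}=\frac1n\sum_{j=1}^nP_{C_j}x_n .$$
If the $C_j$ are closed subspaces, this sequence converges strongly by Theorem 3.3. By Theorem 3.1, every infinite-dimensional Hilbert space contains half-spaces $C_j$ through the origin and a starting point for which it has no weak limit.

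*Example 4.3* The conditions $(D_q)$ cannot be replaced by bounds on the growth of $k_n$. Let $l_j=2^{-j}$, except that $l_{j_i}=i$ along a sparse sequence $j_1<j_2<\cdots$. Then $k_n$ can tend to infinity as slowly as we wish, so that Theorem 3.4 applies. But the set $\{k_n\}$ has arbitrarily long gaps, so $(D_1)$ fails. In infinite dimension, (1.4) then has no weak limit for some proximal family and some starting point.
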